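# A short proof and a correction of the convergence theorem for the arbitrage-free B-spline call-option price surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fengler and Hin (2015) state a convergence rate for their arbitrage-free tensor-product B-spline estimator of the call-option price surface. The theorem is false as printed, so we prove a corrected version, by a short argument from the first-order condition of the least squares problem. Under the original assumptions, the stated rate holds if and only if some arbitrage-free spline approximates the true surface at that rate and the ridge parameter times the spline dimension is at most of that order. The approximation condition holds when the no-arbitrage inequalities are strict and the two knot sequences have comparable lengths. Without strictness it can fail, even for a polynomial surface.

*JEL classification:* C14, C58, G13

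*Keywords:* B-splines; No-arbitrage constraints; Ridge regularization; Shape-constrained regression; Shape-preserving approximation

## 1. Introduction

A call-option price surface without arbitrage is decreasing and convex in the strike and increasing in the time to expiry. Fengler and Hin (2015), hereafter FH, estimate such a surface by least squares over tensor-product splines of this shape, with or without a ridge penalty. Their main theorem (FH, Proposition 3.1) says that the constrained estimators are as accurate as the unconstrained ones, up to a remainder, and attain the usual rate of series regression.

Their proof embeds the problem in the space of $n$-tuples of functions of Mammen et al. (2001) and represents the estimator as an iterated projection. It handles the penalty through a second inner product and a demeaned spline representation. The rate itself is imported from Newey (1997).

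In this paper, we work with the first-order condition alone. The Cauchy–Schwarz inequality turns it into the rate, and completing a square turns it into the comparison with the unconstrained fit. The same calculation covers all four estimators, with no auxiliary space and no imported convergence theorem. Without the penalty, it uses nothing about the spline space except its dimension.

The theorem cannot be proved exactly as printed, for two reasons. First, FH take for granted that an arbitrage-free spline approximates the true surface sufficiently well. We give an example, with splines of degree eight, in which all their assumptions hold but no arbitrage-free spline attains the claimed rate. Second, their condition on the penalty is too weak for the regularized rate. We replace both by conditions that are necessary and sufficient, and thus obtain the rate in every case in which it is true. Granted the approximant that FH use, their other three assertions follow unchanged.

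The tools are classical. FH themselves use the obtuse-angle property of convex projections, and our comparison inequality refines that step. The closest precedent for our rate bound is Bellec (2018, Proposition 2.1), who derives oracle inequalities for unpenalized least squares over convex sets from the first-order condition. The trace bound for the noise is standard; see Györfi et al. (2002, Theorem 11.1). The Gram matrix argument in Appendix A is that of Newey (1997). Our construction of an approximant uses the decay of inverses of band matrices (Demko, 1977) and parallels the sup-norm bounds of Huang (2003). For shape-preserving spline approximation in one variable, see DeVore (1977), Beatson (1981) and Kopotun et al. (2008). We know of no earlier version of our bivariate counterexample.

Section 2 defines the estimators. Section 3 states the corrected theorem, a sufficient condition for its hypothesis, and the counterexamples. Section 4 treats the linear constraints used in computation, and Section 5 concludes. The main proof is in Appendices B.1 and B.2.

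## 2. The tensor-product B-spline call-option price surface

### 2.1. Notation and definition of the estimators

We observe normalized call prices
$$Z_i=z_0(X_i,Y_i)+\varepsilon_i,\qquad \mathrm E[\varepsilon_i\mid X_i,Y_i]=0,\qquad i=1,\dots,n. \tag{1}$$
Forward moneyness $X_i$ and time-to-maturity $Y_i$ range over a rectangle $D=[\underline x,\bar x]\times[\underline y,\bar y]$.

The surface $z_0:D\to(0,1]$ is arbitrage-free. This means that it extends to a function on $[0,\infty)^2$ that is convex in $x$, is non-decreasing in $y$, lies between $(1-x)^+$ and $1$, equals $(1-x)^+$ at $y=0$, and vanishes as $x\to\infty$. A smooth surface $s$ of this kind satisfies
$$0\le s\le1,\qquad -1\le \partial_xs\le0,\qquad \partial_x^2s\ge0,\qquad \partial_ys\ge0 . \tag{2}$$

Let $\mathcal S$ be the space of tensor-product splines on $D$ of degrees $p_1,p_2$, with simple interior knots and coalescent boundary knots. Its dimension is $J_n=(q_1+1)(q_2+1)$, where $q_k+1$ is the number of B-splines in direction $k$. We write $\theta_s$ for the B-spline coefficient vector of $s\in\mathcal S$, and $|\cdot|$ for the Euclidean norm. The splines satisfying (2) form a compact convex set $\mathcal S^C$ that contains $0$.

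Identifying a function with its values at the design points, put $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$ and $\|a\|_n^2=\langle a,a\rangle_n$. For a deterministic sequence $\lambda_n\ge0$, let $\hat z_\lambda$ and $\hat z^C_\lambda$ minimize
$$\|Z-s\|_n^2+\lambda_n|\theta_s|^2 \tag{3}$$
over $\mathcal S$ and $\mathcal S^C$, respectively. For $\lambda_n=0$ we write $\hat z$ and $\hat z^C$, and any minimizers may be taken. Finally, $\Pi$ is the orthogonal projection onto $\mathcal S$ for $\langle\cdot,\cdot\rangle_n$. Thus $\Pi z_0$ is the least squares fit to noise-free prices.

### 2.2. Assumptions

We keep the assumptions of FH, including $p_1,p_2\ge r-1$.

- **(A1)** The observations are i.i.d. with compact support. The design density is bounded and bounded away from zero on $D$.
- **(A2)** The conditional variance $\sigma^2(x,y)$ of $Z_i$ is bounded and bounded away from zero.
- **(A3)** For some $r\ge3$, the surface $z_0$ has continuous derivatives up to order $\lceil r\rceil-1$. Those of top order are Hölder continuous with exponent $r-\lceil r\rceil+1$.
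- **(A4)** $J_n\to\infty$ and $J_n^2/n\to0$.
- **(A5)** In each knot sequence, the ratio of the longest to the shortest nonempty knot interval is bounded.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences.

## 3. Large sample properties of the shape-restricted estimator

### 3.1. Consistency

Put $\delta_n=(J_n/n+J_n^{-r})^{1/2}$. The four assertions of FH, their Eqs. (21)–(24), are
$$\|\hat z^C-z_0\|_n\le\|\hat z-z_0\|_n+O_P(J_n^{-r}), \tag{4}$$
$$\|\hat z^C-z_0\|_n=O_P(\delta_n), \tag{5}$$
$$\|\hat z^C_\lambda-z_0\|_n\le\|\hat z_\lambda-z_0\|_n+O_P(\delta_n), \tag{6}$$
$$\|\hat z^C_\lambda-z_0\|_n=O_P(\delta_n). \tag{7}$$
The last two are asserted for $\lambda_n\to0$ such that
$$\lambda_n|\theta_{\hat z_\lambda}-\theta_{z_0^*}|^2=O_P(\delta_n^2), \tag{8}$$
where $z_0^*$ is a spline approximant to $z_0$.

**Proposition 3.1.** *Assume (A1)–(A5). Let $z_0^*\in\mathcal S^C$ be a sequence of splines, possibly random, such that*
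$$\|z_0^*-z_0\|_n=O_P(\delta_n). \tag{9}$$

1. *The rate (5) holds, and $\hat z$ attains it too.*
2. *The comparison (4) holds if $\|z_0^*-\Pi z_0\|_n=O_P(J_n^{-r})$.*
3. *The comparison (6) holds under (8).*
4. *The rate (7) holds if and only if $\lambda_nJ_n=O(\delta_n)$. In that case $\hat z_\lambda$ attains it too.*

*Proof.* See Appendices B.1 and B.2. ∎

Condition (9) cannot be weakened: if (5) or (7) holds, the estimator itself is such a $z_0^*$.

Condition (9) and the condition in part 2 also follow from what FH use. Their Appendix B posits $z_0^*\in\mathcal S^C$ with $\|z_0^*-z_0\|_n=O_P(J_n^{-r})$, and $\|z_0^*-\Pi z_0\|_n\le\|z_0^*-z_0\|_n$.

For $J_n\asymp n^{1/(r+1)}$, the squared rate $\delta_n^2$ is of order $n^{-r/(r+1)}$, the optimal order of Stone (1982).

### 3.2. Existence of an arbitrage-free approximant

Standard spline theory does not supply $z_0^*$. In two dimensions it gives an error of order $J_n^{-r/2}$, provided both directions are refined comparably, and it does not preserve shape. Under strict inequalities, however, the noise-free fit serves.

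**Proposition 3.2.** *Assume (A1)–(A5) and $q_1\asymp q_2$.*

1. *Suppose $z_0$ satisfies all inequalities in (2) strictly on $D$. Then $\|\Pi z_0-z_0\|_n=O_P(J_n^{-r/2})$ and, with probability tending to one,*
$$\Pi z_0\in\mathcal S^C\qquad\text{and}\qquad\|\hat z^C-z_0\|_n\le\|\hat z-z_0\|_n .$$
*Hence Proposition 3.1 applies, and (4) and (5) hold.*
2. *Without strictness,*
$$\|\hat z_\lambda^C-z_0\|_n=O_P\big((J_n/n)^{1/2}+J_n^{-(r-2)/2}+\lambda_nJ_n\big).$$
*In particular, the estimator is consistent if $\lambda_nJ_n\to0$.*

*Proof.* See Appendix B.3. ∎

The Black–Scholes surface, for example, satisfies (2) strictly whenever $\underline x,\underline y>0$.

### 3.3. Failure of the uncorrected statement

**Proposition 3.3.**

1. *There is a model satisfying (A1)–(A5), with an arbitrage-free polynomial $z_0$, $r=9$, $p_1=p_2=8$, equidistant knots, $q_1=q_2$ and $J_n\asymp n^{1/10}$, in which*
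$$\min_{s\in\mathcal S^C}\|s-z_0\|_n\ge c\,n^{1/160}\delta_n$$
*with probability tending to one. In this model (4), (5) and (7) fail.*
2. *Under the hypotheses of Proposition 3.1, the choice $\lambda_n=\delta_n^{2/3}/J_n$ satisfies (8), but (7) fails. This is so even if $z_0=z_0^*$ is itself a spline.*

*Proof.* See Appendix C. ∎

## 4. Least squares fitting under linear no-arbitrage constraints

For computation, FH replace $\mathcal S^C$ by the polytope $\mathcal S^N$ defined by their control net conditions (30), (31) and (37). We record that our argument covers this estimator as well.

By the B-spline differentiation formula (de Boor, 2001), the coefficients of $\partial_xs$ and $\partial_ys$ are the slopes of the control net. Those of $\partial_x^2s$ are positive multiples of differences of consecutive slopes. The control net conditions therefore say exactly that the *coefficients* of $s$, $\partial_xs$, $\partial_x^2s$ and $\partial_ys$ obey the bounds in (2). Gueye (2026) also writes such constraints in this form.

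**Proposition 4.1.** *We have $\mathcal S^N\subset\mathcal S^C$. Proposition 3.1 and part 1 of Proposition 3.2 remain true if $\mathcal S^N$ replaces $\mathcal S^C$ in their statements and in the definition of the estimators.*

*Proof.* Every value of a spline is a convex combination of its coefficients, which gives the inclusion. The proof of Proposition 3.1 uses only that the constraint set is compact, is convex, contains $0$ and consists of splines bounded by one.

For Proposition 3.2, let $L$ be the identity, $\partial_x$, $\partial_x^2$ or $\partial_y$. Let $w$ be a point in the support of the $j$th B-spline in the expansion of $L\Pi z_0$. Apply (10) below to the spline $L\Pi z_0-(Lz_0)(w)$ and use (16). On the event $\Omega_n$ of Lemma A.1, the $j$th coefficient of $L\Pi z_0$ is then $(Lz_0)(w)+o(1)$, uniformly in $j$. Strictness gives $\Pi z_0\in\mathcal S^N$ for large $n$. ∎

## 5. Concluding remarks

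The statistical content of the theorem of FH follows from one first-order condition. Under (A1)–(A5), the rate $\delta_n$ is attained precisely when (9) can be met and $\lambda_nJ_n=O(\delta_n)$. Whether (9) can be met is a question of approximation theory. The answer is yes for strict inequalities and comparable knot sequences, and no in general. Our counterexample uses degree eight. We do not know whether strictness can be dropped for the lower degrees used in practice.

## Appendix A. B-splines: basic properties

Index the tensor-product B-splines as $B_1,\dots,B_{J_n}$, and call the rectangles of the knot grid cells. By (A5), each cell has area of order $1/J_n$. The $B_j$ are non-negative and sum to one. The support $I_j$ of $B_j$ is a block of boundedly many cells, and each cell lies in boundedly many supports.

We use the following result of de Boor (1976); see also Schumaker (2007, Theorem 4.41). For a univariate B-spline with support $I$, there is a function supported in $I$ and bounded by $C/|I|$ whose integral against that B-spline is one and against every other B-spline is zero. The constant depends only on the degree. Taking products of such functions gives
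$$|(\theta_s)_j|\le \frac{C}{|I_j|}\int_{I_j}|s|, \tag{10}$$
where $|I_j|$ is the area of $I_j$.

We also use the equivalence of all norms on polynomials of a fixed degree, rescaled from the unit interval or square. We write $\|\cdot\|_2$ for the Lebesgue $L_2(D)$ norm.

**Lemma A.1.** *Under (A1), (A4) and (A5), there are events $\Omega_n$, with probability tending to one, on which*
$$\|e\|_n\asymp\|e\|_2\qquad\text{and}\qquad|\theta_s|^2\asymp J_n\|s\|_n^2 . \tag{11}$$
*This holds uniformly over $s\in\mathcal S$ and over functions $e$ that are, on each cell, polynomials of degree at most $\max(p_1,p_2)+1$ in each variable.*

*Proof.* Choose a basis $(\psi_k)$ of these piecewise polynomials that is orthonormal for the design distribution, with each $\psi_k$ supported on one cell. Norm equivalence and (A1) give $\sum_k\psi_k^2\le CJ_n$. Hence
$$\mathrm E\sum_{k,l}\big(\langle\psi_k,\psi_l\rangle_n-1_{\{k=l\}}\big)^2\le \frac1n\,\mathrm E\Big(\sum_k\psi_k^2(X_1,Y_1)\Big)^2\le \frac{CJ_n^2}{n}\to0 .$$
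Let $\Omega_n$ be the event that the double sum is at most $1/4$. On it, the empirical Gram matrix has eigenvalues in $[1/2,3/2]$. With (A1), this proves the first relation.

For the second, square (10), apply Cauchy–Schwarz and sum to get $|\theta_s|^2\le CJ_n\|s\|_2^2$. Integrating $s^2\le\sum_j(\theta_s)_j^2B_j$ gives the reverse bound. ∎

## Appendix B. Asymptotic analysis

### B.1. The first-order condition

Write $f=\hat z^C_\lambda$, $g=\hat z_\lambda$, $\lambda=\lambda_n$ and $J=J_n$, and let $s\in\mathcal S^C$ be arbitrary. Moving from $f$ towards $s$ cannot decrease (3), so
$$\langle Z-f,\,s-f\rangle_n\le\lambda\,\theta_f\cdot(\theta_s-\theta_f). \tag{12}$$
Likewise, $g$ satisfies the normal equations $\langle Z-g,t\rangle_n=\lambda\,\theta_g\cdot\theta_t$ for all $t\in\mathcal S$. In particular, (12) also holds with $g$ in place of $f$.

*Rate.* The right side of (12) is at most $\lambda\,\theta_s\cdot(\theta_s-\theta_f)$. Add $\langle s-Z,s-f\rangle_n$ to both sides. Since $s-f\in\mathcal S$, we may replace $\varepsilon$ by $\Pi\varepsilon$, and we obtain
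$$\|s-f\|_n^2\le\langle s-z_0-\Pi\varepsilon,\,s-f\rangle_n+\lambda|\theta_s|\,|\theta_s-\theta_f| .$$
On $\Omega_n$ the last term is at most $C\lambda J\|s-f\|_n$, by (11) and $\|s\|_n\le1$. Cauchy–Schwarz yields
$$\|f-s\|_n\le\|s-z_0\|_n+\|\Pi\varepsilon\|_n+C\lambda J. \tag{13}$$
The same bound holds for $\|g-s\|_n$. For $\lambda=0$, Lemma A.1 is not needed.

As an $n\times n$ matrix, $\Pi$ is an orthogonal projection of rank at most $J$. By (A2),
$$\mathrm E\big[\|\Pi\varepsilon\|_n^2\mid\text{design}\big]=\frac1n\sum_i\Pi_{ii}\,\sigma^2(X_i,Y_i)\le \frac{CJ}{n}. \tag{14}$$

*Comparison.* Subtract the normal equation with $t=s-f$ from (12). Since $a\cdot b\le|a+b|^2/4$,
$$\langle f-g,\,f-s\rangle_n\le\lambda(\theta_f-\theta_g)\cdot(\theta_s-\theta_f)\le\tfrac\lambda4|\theta_g-\theta_s|^2 .$$
Expanding the squares and using $f-g\in\mathcal S$, we find
$$\begin{aligned}\|f-z_0\|_n^2-\|g-z_0\|_n^2&=2\langle f-g,f-s\rangle_n+2\langle f-g,s-\Pi z_0\rangle_n-\|f-g\|_n^2\\&\le\tfrac\lambda2|\theta_g-\theta_s|^2+\|s-\Pi z_0\|_n^2 .\end{aligned} \tag{15}$$

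### B.2. Proof of Proposition 3.1

Take $s=z_0^*$. Then (9), (13), (14) and the triangle inequality give part 1 and the sufficiency in part 4, for both $f$ and $g$. Parts 2 and 3 follow from (15) on taking square roots, since $\|z_0^*-\Pi z_0\|_n\le\|z_0^*-z_0\|_n$.

For the necessity in part 4, take $s=0$ in (12). This gives $\lambda|\theta_f|^2\le\langle z_0-f+\Pi\varepsilon,f\rangle_n$. By (11), on $\Omega_n$,
$$\lambda J\,\|f\|_n\le C\big(\|f-z_0\|_n+\|\Pi\varepsilon\|_n\big).$$
Under (7), the right side is $O_P(\delta_n)$, while $\|f\|_n^2\to\mathrm E\,z_0^2(X_1,Y_1)>0$ in probability. Hence $\lambda J=O(\delta_n)$. ∎

### B.3. Proof of Proposition 3.2

All knot intervals now have length of order $h=J^{-1/2}$. We first show, without using strictness, that on $\Omega_n$ and on every cell,
$$|\partial^\alpha(\Pi z_0-z_0)|\le Ch^{r-|\alpha|},\qquad|\alpha|\le2. \tag{16}$$

Let $G=(\langle B_j,B_l\rangle_n)_{j,l}$. By (11), there are constants $\kappa>0$ and $\rho<1$ such that $A=I-\kappa JG$ has spectral norm at most $\rho$. Thus $G^{-1}=\kappa J\sum_{k\ge0}A^k$. Moreover, $\langle B_l,1\rangle_n=\sum_jG_{lj}\le C/J$, since each row of $G$ has boundedly many nonzero entries.

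Fix a cell $R$. Let $T$ be the Taylor polynomial of $z_0$ of total degree $\lceil r\rceil-1$ at a point $w\in R$. Then $T\in\mathcal S$, so $\Pi z_0-T$ has coefficient vector $G^{-1}b$, where $b_l=\langle B_l,z_0-T\rangle_n$.

Suppose $R\subset I_j$. Row $j$ of $A^k$ has at most $C(k+1)^2$ nonzero entries, each of absolute value at most $\rho^k$. They occur at indices $l$ for which $I_l$ lies within distance $C(k+1)h$ of $w$. For these indices, (A3) gives $|b_l|\le C(k+1)^rh^r/J$. Therefore
$$|(G^{-1}b)_j|\le Ch^r\sum_{k\ge0}(k+1)^{r+2}\rho^k\le Ch^r .$$
It follows that $|\Pi z_0-T|\le Ch^r$ on $R$. By norm equivalence, $|\partial^\alpha(\Pi z_0-T)|\le Ch^{r-|\alpha|}$ there. Taylor's theorem gives the same bound for $z_0-T$, which proves (16).

*Part 1.* Strict inequalities hold with a positive margin on the compact set $D$. By (16), $\Pi z_0\in\mathcal S^C$ on $\Omega_n$ for large $n$. Take $z_0^*=\Pi z_0$ when this is so, and $z_0^*=0$ otherwise. The comparison without remainder is (15) with $\lambda=0$ and $s=\Pi z_0$.

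*Part 2.* We mix in a strictly feasible polynomial, an old device in monotone approximation; compare Anastassiou (1991). For a small fixed $\eta>0$, the polynomial $\pi=\frac12+\eta\{(\bar x+1-x)^2+y\}$ lies in $\mathcal S$ and satisfies (2) with a margin $m>0$.

On $\Omega_n$, the spline $\Pi z_0$ violates (2) by at most $C_1h^{r-2}$ for some constant $C_1$. Put $\tau=C_1h^{r-2}/m$. For large $n$, the spline $s=(1-\tau)\Pi z_0+\tau\pi$ lies in $\mathcal S^C$, and $|s-z_0|\le Ch^{r-2}$. Insert it into (13) and use (14). ∎

## Appendix C. Proof of Proposition 3.3

*The model for part 1.* Let $D=[1,2]^2$, and use the coordinates $u=x-1$ and $v=y-1$. Put
$$z_0=\frac12-\frac u4+\frac1{100}\Big(u^2+\int_0^v(u-t^4)^2\,dt\Big).$$
This surface is convex in $u$, with slope in $[-0.26,-0.21]$. Its calendar derivative $(u-v^4)^2/100$ is non-negative and vanishes on the curve $u=v^4$.

To see that $z_0$ is arbitrage-free, return to the coordinate $x$. Extend each section $y\in[1,2]$ linearly to the value $1$ at $x=0$, linearly to the value $0$ at $x=4$, and by zero beyond. The two new slopes lie in $[-0.5,-0.49]$ and $[-0.14,-0.13]$, so convexity is preserved. Monotonicity in $y$ is preserved as well. For $y\in[0,1]$, interpolate linearly between $(1-x)^+$ and the section at $y=1$. For $y\ge2$, keep the section at $y=2$.

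Let the design be uniform on $D$, with independent errors uniform on $[-0.1,0.1]$. Put $N=2\lceil n^{1/80}\rceil$, and use degree eight and knot spacing $h=N^{-4}$ in both directions. Then (A1)–(A5) hold with $r=9$, and we have $J_n\asymp n^{1/10}$ and $\delta_n\asymp h^9$.

*The lower bound.* The idea is that the error of a monotone spline, unless already large, must increase across each cell that the curve traverses, and that these increases accumulate.

Put $H=N^3$. For $0\le v\le Hh=1/N$, we have $4v^3\le4/H$, and the point $(v^4,v)$ stays in the column of cells
$$R_j=[0,h]\times[jh,(j+1)h],\qquad0\le j<H.$$
Let $s\in\mathcal S^C$ and $e=s-z_0$. Write
$$M_j=\max_{R_j}|e|,\qquad \bar M=\frac1H\sum_{j<H}M_j,\qquad u_j=(jh)^4,\qquad E_j=e(u_j,jh).$$

On $R_j$, the function $e$ is a polynomial of fixed degree, so $|\partial_ue|\le CM_j/h$ and $|\partial_u\partial_ve|\le CM_j/h^2$. On the curve, $\partial_ve=\partial_vs\ge0$. For $v\in[jh,(j+1)h]$ we have $|v^4-u_j|\le4h/H$, and hence
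$$\frac{d}{dv}e(v^4,v)=|\partial_ve(v^4,v)|+4v^3\partial_ue(v^4,v)\ge|\partial_ve(u_j,v)|-\frac{CM_j}{hH}.$$

On this interval, $\partial_vs(u_j,\cdot)$ has degree at most seven. Thus $\partial_ve(u_j,\cdot)$ is a polynomial of degree eight with leading coefficient $-1/100$. By norm equivalence, the integral of its absolute value is at least $ch^9$. Integrating the last display gives
$$E_{j+1}-E_j\ge ch^9-CM_j/H .$$

For $0\le i<H/2$, sum this over $j=i,\dots,i+H/2-1$ to get
$$M_i+M_{i+H/2}\ge E_{i+H/2}-E_i\ge\tfrac12cHh^9-C\bar M .$$
The left side averages to $2\bar M$ over $i$, so $\bar M\ge cHh^9$. Norm equivalence on each cell and Cauchy–Schwarz now yield
$$\|e\|_2^2\ge ch^2\sum_{j<H}M_j^2\ge ch^2H\bar M^2\ge ch^{20}H^3=cNh^{18}.$$

The constants do not depend on $s$. By (11), on $\Omega_n$ every $s\in\mathcal S^C$ satisfies $\|s-z_0\|_n\ge cn^{1/160}\delta_n$. So (5) and (7) fail. By (14) and (16),
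$$\|\hat z-z_0\|_n\le\|\Pi\varepsilon\|_n+\|\Pi z_0-z_0\|_n=O_P(\delta_n),$$
so (4) fails too.

*Part 2.* Let $\lambda_nJ_n=\delta_n^{2/3}$. By (9), (13) and (14), we have $\|\hat z_\lambda-z_0^*\|_n=O_P(\delta_n^{2/3})$. By (11), on $\Omega_n$,
$$\lambda_n|\theta_{\hat z_\lambda}-\theta_{z_0^*}|^2\le C\lambda_nJ_n\|\hat z_\lambda-z_0^*\|_n^2=O_P(\delta_n^2).$$
Thus (8) holds. Since $\lambda_nJ_n/\delta_n\to\infty$, part 4 of Proposition 3.1 shows that (7) fails. ∎
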